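# Dynamic Programming: From Local to Global Optimality without Irreducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that is optimal from one state is known to be optimal from all states when its dynamics are suitably irreducible. Irreducibility often fails when shocks are bounded or discrete. However, the polynomials and many of the neural networks used to represent policies are analytic, so their behavior at visited states constrains their behavior elsewhere. We ask when this rigidity can replace irreducibility, and we answer the question for analytic dynamic programs with a stable steady state. Optimality spreads from almost every state unless the optimal dynamics have a conserved quantity, in which case no finite set of states is enough. If it spreads from the steady state, then the largest loss of a policy is bounded by a power of its smallest loss, even when the reachable states have closure of arbitrarily small dimension. When $m\ge1$ directions escape the shocks, we obtain the sharp rate under a generic arithmetic condition: a loss of $\varepsilon$ at one state permits a worst-case loss of $\exp(-\Theta(\log^{1/(m+1)}(1/\varepsilon)))$ elsewhere.

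## 1. Introduction

Large dynamic programs are often solved by searching over a parametric family of policies. A candidate $\sigma$ is scored by simulating it from an initial state $x$, which estimates its lifetime value $v_\sigma(x)$. Let $v^*$ be the value function and let
$$h_\sigma:=v^*-v_\sigma$$
be the *loss* of $\sigma$. The search controls $h_\sigma(x)$, while the modeler usually cares about $\sup h_\sigma$.

Stachurski, Yang and Yang (2024) showed that $h_\sigma(x)=0$ forces $h_\sigma=0$ when the kernel generated by $\sigma$ is suitably irreducible. Quantitative results that transfer performance between initial distributions rely on coverage conditions, such as bounded density ratios (Kakade and Langford, 2002; Agarwal et al., 2021; Bhandari and Russo, 2024). In both cases, simulated paths must explore the state space. In many models they do not. With finitely many shock values, only countably many states can be reached, and they may accumulate on a Cantor set (Montrucchio and Privileggi, 1999).

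Exploration is needed because a policy can be damaged on an unvisited region and left intact everywhere else. This cannot be done to a polynomial, or to a network with tanh or softplus activations. We therefore ask: can analyticity of the policy replace irreducibility of the dynamics? If so, how small must the loss at one state be to make the loss small at all states?

We work with models whose optimal policy is analytic and interior, and whose optimal dynamics are nonsingular and have a stable steady state for one value of the shock. We obtain three results.

First, either almost every single state certifies global optimality or no finite set of states does. The second case occurs exactly when the optimal dynamics have a conserved quantity (Theorem 3.4).

Second, if the steady state certifies exact optimality, then
$$\sup h_\sigma\le C\,(\inf h_\sigma)^\alpha \tag{1}$$
uniformly over bounded classes of analytic policies (Theorem 4.3). For linear dynamics, the hypothesis is Kalman's rank condition on the shocks. One coin flip per period can then suffice for any number of state variables.

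Third, if $m\ge 1$ modes are unaffected by the shocks, no power bound holds. Generically, reaching accuracy $\delta$ everywhere requires accuracy $\exp(-\Theta(\log^{m+1}(1/\delta)))$ at the initial state (Theorem 4.5).

When the reachable states fill an open set, bounds such as (1) follow from the classical two-constants theorem. The difficulty lies with thin sets. General results on propagation of smallness in $\mathbb R^d$ require dimension above $d-1$, or a logarithmic refinement of this condition (Brudnyi and Brudnyi, 2006; Logunov and Malinnikova, 2017; Huang, Wang and Wang, 2024). Green et al. (2024) obtain related estimates on smaller sets by taking Cartesian products. Reachable sets need have neither large dimension nor product structure, and self-affine sets can lie inside analytic curves (Feng and Käenmäki, 2016). We show that such an analytic constraint is the only obstruction to (1).

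Several ingredients come from other fields. Theorem 3.4 is an analytic counterpart of results on dense orbits of rational maps (Amerik and Campana, 2008; Bell, Ghioca and Reichstein, 2017), and it uses a classical determinant argument (see Pereira, 2001). Multiplicatively independent eigenvalues were used to produce dense orbits by Amerik, Bogomolov and Rovinsky (2011). The proof of (1) combines induction on a doubling index, as in Logunov and Malinnikova (2017), with Lelong numbers, which play a similar role in complex dynamics (Favre and Jonsson, 2003).

Section 2 describes the setting. Sections 3 and 4 treat exact and approximate optimality. Section 5 gives applications, and Section 6 discusses limitations and open problems.

## 2. Markov Decision Processes

This section fixes notation, states our assumptions, and relates the loss of a policy to its distance from the optimal policy.

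### 2.1. Preliminaries

Let $\mathsf X\subset\mathbb R^d$ be compact and convex with nonempty interior. We write $\|f\|_S=\sup_S|f|$ and $\|f\|=\|f\|_{\mathsf X}$. The letters $c$ and $C$ denote positive constants that can change from line to line.

A function on $\mathsf X$ is *analytic* if it extends holomorphically to a neighborhood of $\mathsf X$ in $\mathbb C^d$. The complex-valued analytic functions form an integral domain $\mathcal O$. The zero set of each nonzero $f\in\mathcal O$ has Lebesgue measure zero. A subset of $\mathsf X$ is a *uniqueness set* if no nonzero $f\in\mathcal O$ vanishes on it.

We use three standard facts. In them, $B$ is an open ball in $\mathbb C^n$, and "psh" means plurisubharmonic and not identically $-\infty$.

**(F1)** (Two constants.) Let $U\supset\mathsf X$ be a domain in $\mathbb C^d$ and let $V\subset U$ be nonempty and open. There is a $\tau\in(0,1)$ such that $\|f\|\le\|f\|_V^\tau$ for every holomorphic $f$ with $\|f\|_U\le1$.

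**(F2)** A sequence of nonpositive psh functions on $B$ either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a psh function. If $u_j\to u$ in this sense, then $\limsup_j\max_Su_j\le\max_Su$ for each compact $S\subset B$ (Hörmander, 1994, Sections 3.2 and 4.1).

**(F3)** For psh $u$ on $B$, the *Lelong number*
$$\nu(u,y)=\lim_{s\downarrow0}\frac{\sup_{|y'-y|<s}u(y')}{\log s}$$
exists at each $y\in B$. For every $\theta>0$, some nonzero holomorphic function on $B$ vanishes on $\{y:\nu(u,y)\ge\theta\}$ (Bombieri, 1970; Hörmander, 1990, Section 4.4).

### 2.2. The Model

Actions lie in a Euclidean space. The feasible correspondence $\Gamma$ is continuous with nonempty compact values and graph $\mathsf G$. The reward $r$ is continuous on $\mathsf G$, and $\beta\in(0,1)$. The next state is $F(x,a,\xi)$, where the shocks are IID with a distribution $\varphi$ whose support $\Xi$ is a compact metric space. The map $F\colon\mathsf G\times\Xi\to\mathsf X$ is continuous. We allow $\Xi$ to be finite or a single point.

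A policy is a Borel selection from $\Gamma$. It is *optimal from $x$* if $h_\sigma(x)=0$, and *optimal* if $h_\sigma=0$. By the Bellman equation, the one-step loss
$$\ell(x,a):=v^*(x)-r(x,a)-\beta\int v^*(F(x,a,\xi))\,\varphi(d\xi)$$
is nonnegative. We impose the following assumptions.

**(A1)** There is an analytic optimal policy $\sigma^*$. Each $\Gamma(x)$ contains a ball of fixed radius around $\sigma^*(x)$, and
$$c|a-\sigma^*(x)|^2\le\ell(x,a)\le C|a-\sigma^*(x)|^2\quad\text{on }\mathsf G .$$

**(A2)** The map $F$ is uniformly Lipschitz in $a$. The maps $g_\xi(x):=F(x,\sigma^*(x),\xi)$ extend holomorphically to a common neighborhood of $\mathsf X$, with joint continuity in $(x,\xi)$, and $\det Dg_\xi\neq0$ on $\mathsf X$.

**(A3)** For some $\xi_0\in\Xi$, the map $g:=g_{\xi_0}$ has an interior fixed point $\bar x$ that attracts every point of $\mathsf X$, and $A:=Dg(\bar x)$ has spectral radius less than one.

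No stability is required for the other shock values. By (A3) and compactness, $g^n\to\bar x$ uniformly on $\mathsf X$. Section 5.3 gives conditions under which $\sigma^*$ inherits analyticity from $r$ and $F$.

For a *word* $w=(\xi_1,\dots,\xi_n)\in\Xi^n$, put $g_w=g_{\xi_n}\circ\dots\circ g_{\xi_1}$. The empty word gives the identity. The *reachable set* from $x$ is
$$R(x):=\{g_w(x):w\in\Xi^n,\ n\ge0\}.$$
We write $(X_t)$ for the optimal path and $\mathbb E_x$ for expectation given $X_0=x$.

A pair $(U,M)$ is *admissible* if $U$ is an open $\delta$-neighborhood of $\mathsf X$ in $\mathbb C^d$ on which $\sigma^*$ is holomorphic, and $\|\sigma^*\|_U<M$. Let $\Sigma(U,M)$ be the set of policies that are holomorphic and bounded by $M$ on $U$. Every analytic policy lies in such a class. By Cauchy's estimates, the members of one class share a Lipschitz constant on $\mathsf X$.

Fix a unit vector $\mathbf e$ in the action space. By (A1), each admissible pair has an $\eta>0$ such that
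$$\sigma^*+\eta f\mathbf e\in\Sigma(U,M)\quad\text{whenever $f$ is holomorphic on $U$, real on $\mathsf X$, and }\|f\|_U\le1. \tag{2}$$

**Lemma 2.1.** *For each $K>0$ there are $C,\kappa>0$ with the following property. If $\sigma$ is a policy and $f=\sigma-\sigma^*$ is $K$-Lipschitz, then, for all $x\in\mathsf X$ and $t\ge0$,*

(a) $C^{-1}\|f\|^2\le\|h_\sigma\|\le C\|f\|^2$,

(b) $\mathbb E_x|f(X_t)|^2\le C^{t+1}h_\sigma(x)$, *and*

(c) $h_\sigma(x)\le C\|f\|_{R(x)}^\kappa$.

*Proof.* Let $(X'_t)$ be the path from $x$ under $\sigma$, driven by the same shocks as $(X_t)$. If $P_\sigma$ is its Markov operator, then $h_\sigma=\ell(\cdot,\sigma(\cdot))+\beta P_\sigma h_\sigma$. Iterating and using (A1) gives
$$c\sum_t\beta^t\,\mathbb E_x|f(X_t')|^2\le h_\sigma(x)\le C\sum_t\beta^t\,\mathbb E_x|f(X_t')|^2. \tag{3}$$
This proves (a).

Let $L_0\ge2$ be a Lipschitz constant for every $g_\xi$ and for $F$ in $a$. Put $L=L_0(1+K)$, $d_t=|X_t-X_t'|$ and $\mu_t=\min\{|f(X_t)|,|f(X_t')|\}$. Then $d_0=0$ and
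$$d_{t+1}\le L_0d_t+L_0|f(X_t')|\le Ld_t+L_0\mu_t.$$
It follows that
$$d_t\le L_0\sum_{s<t}L^{t-1-s}\mu_s,\qquad \max\{|f(X_t)|,|f(X_t')|\}\le\mu_t+Kd_t\le\sum_{s\le t}L^{t-s}\mu_s. \tag{4}$$
By (3), $\mathbb E_x\mu_s^2\le C\beta^{-s}h_\sigma(x)$. Hence (b) follows from (4) and Minkowski's inequality.

Finally, (4) gives $|f(X_t')|\le2L^t\|f\|_{R(x)}$. Choose $\kappa\in(0,2]$ with $\beta L^\kappa<1$. Since $\mathsf G$ is bounded, $|f(X_t')|^2\le CL^{\kappa t}\|f\|_{R(x)}^\kappa$. Substituting into (3) proves (c). ∎

## 3. From Local to Global Optimality

We call $S\subset\mathsf X$ a *test set* if every analytic policy that is optimal from each state in $S$ is optimal. If $\{x\}$ is a test set, we call $x$ a *test state*.

Each $g_\xi(\mathsf X)$ has nonempty interior, so $f\mapsto f\circ g_\xi$ is injective on $\mathcal O$. It therefore extends to the field of fractions $\mathcal M$ of $\mathcal O$. A *conserved quantity* is a nonconstant $H\in\mathcal M$ with $H\circ g_\xi=H$ for all $\xi\in\Xi$. We will compare three statements:

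**(E1)** Lebesgue almost every state is a test state.

**(E2)** Some finite set is a test set.

**(E3)** There is no conserved quantity.

### 3.1. Preliminary Results

**Lemma 3.1.** *A set $S$ is a test set if and only if $\bigcup_{x\in S}R(x)$ is a uniqueness set.*

*Proof.* By Lemma 2.1(b)–(c), continuity, and the fact that $\varphi$ has support $\Xi$, an analytic policy is optimal from $x$ exactly when it equals $\sigma^*$ on $R(x)$. This proves sufficiency. Conversely, suppose that a nonzero $f\in\mathcal O$ vanishes on the union. Taking its real or imaginary part, we may assume that $f$ is real. For small $\eta>0$, the policy $\sigma^*+\eta f\mathbf e$ is optimal from each $x\in S$. It is not optimal, by Lemma 2.1(a). ∎

The same construction with a bump function shows that $C^\infty$ policies can be tested at $x$ only if $R(x)$ is dense. Thus smoothness alone cannot replace irreducibility.

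The next lemma reduces questions about uniqueness sets to countably many finite-dimensional spaces.

**Lemma 3.2.** *Let $\Omega$ be a ball centered at $0\in\mathbb C^n$. Let $G\colon\Omega\to\Omega$ be holomorphic, with $DG(0)$ invertible and $|G(y)|\le b|y|$ for some $b<1$. Let $\mathcal Kf=f\circ G$ on the Banach space of bounded holomorphic functions on $\Omega$.*

(a) *The operator $\mathcal K$ has countably many nonzero eigenvalues, each with a finite-dimensional eigenspace.*

(b) *Suppose that $G(R)\subset R\subset\Omega$ and that a nonzero holomorphic germ at $0$ vanishes on $R$ near $0$. Then some eigenfunction of $\mathcal K$ with nonzero eigenvalue vanishes on $R$.*

*Proof.* By Montel's theorem, $\mathcal K$ is compact, which gives (a).

For (b), let $J$ be the closed $\mathcal K$-invariant subspace of functions vanishing on $R$. Composing the germ with a high iterate of $G$ gives a nonzero $f\in J$. Let $P$ be the lowest nonzero homogeneous term of $f$, and let $k$ be its degree. The term of degree $k$ in $\mathcal K^jf$ is $P\circ DG(0)^j$. Cauchy's estimate gives
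$$\|\mathcal K^jf\|_\Omega\ge\|P\circ DG(0)^j\|_\Omega\ge\|DG(0)^{-1}\|^{-jk}\|P\|_\Omega .$$
The compact operator $\mathcal K|_J$ therefore has positive spectral radius, and hence a nonzero eigenvalue. ∎

**Lemma 3.3.** *Assume (E3), and let $E\subset\mathcal O$ be a finite-dimensional subspace. For almost every $x$, no nonzero element of $E$ vanishes on $R(x)$.*

*Proof.* Let $\mathbf f=(f_1,\dots,f_N)$ be a basis of $E$. Let $\mathcal V\subset\mathcal M^N$ be the span over $\mathcal M$ of the rows $\mathbf f\circ g_w$, where $w$ ranges over all words. Let $Q$ be the reduced row echelon matrix whose rows form a basis of $\mathcal V$.

Composition with $g_\xi$ maps $\mathcal V$ into itself. Hence $Q\circ g_\xi$ has rows in $\mathcal V$, and it is in reduced row echelon form with the same pivots as $Q$. By uniqueness of that form, $Q\circ g_\xi=Q$. By (E3), the entries of $Q$ are constants.

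If $\dim\mathcal V<N$, some nonzero vector in $\mathbb C^N$ is annihilated by $Q$, and hence by $\mathbf f$. This contradicts linear independence of $f_1,\dots,f_N$. Thus there are words $w_1,\dots,w_N$ for which $\det[f_j\circ g_{w_i}]$ is a nonzero element of $\mathcal O$. The conclusion holds wherever this determinant does not vanish. ∎

### 3.2. Conserved Quantities

**Theorem 3.4.** *The statements (E1)–(E3) are equivalent.*

In particular, if exact optimality can be checked from any finite number of initial states, then it can be checked from one state drawn at random.

*Proof.* Clearly (E1) implies (E2).

To see that (E2) implies (E3), let $p/q$ be a conserved quantity. Then $p$ and $q$ are linearly independent, and
$$q(x')\,p(g_w(x'))=p(x')\,q(g_w(x'))$$
for all $x'\in\mathsf X$ and all words $w$. Given $x$, take $x_j\to x$ with $q(x_j)\ne0$. Along a subsequence, the unit vectors in the directions $(p(x_j),q(x_j))$ converge to some $(c_1,c_2)$. The nonzero function $f_x=c_2p-c_1q$ then vanishes on $R(x)$. For finite $S$, the product $\prod_{x\in S}f_x$ is nonzero and vanishes on $\bigcup_{x\in S}R(x)$. By Lemma 3.1, (E2) fails.

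Now assume (E3). In suitable linear coordinates centered at $\bar x$, Lemma 3.2 applies to $g$ on a small ball $\Omega$. Choose $n$ with $g^n(\mathsf X)\subset\Omega$. For each nonzero eigenvalue $\mu$ of $\mathcal K$, let
$$E_\mu=\{f\circ g^n:\mathcal Kf=\mu f\}\subset\mathcal O .$$
If $x$ is not a test state, Lemmas 3.1 and 3.2(b) give such an eigenfunction $f$ vanishing on $R(x)\cap\Omega$. Then $f\circ g^n$ vanishes on $R(x)$, and it is nonzero because it equals $\mu^nf$ near $\bar x$. By Lemma 3.3, this confines $x$ to a countable union of null sets. ∎

## 4. Approximate Optimality

A numerical search never attains zero loss. For an admissible pair $(U,M)$, we therefore study
$$\omega_x(\varepsilon):=\sup\{\|h_\sigma\|:\sigma\in\Sigma(U,M),\ h_\sigma(x)\le\varepsilon\}.$$

### 4.1. Shock-Free Modes

We say that the model has $m$ *shock-free modes* if there are an analytic map $z\colon\mathsf X\to\mathbb R^m$ and a real matrix $\Lambda$ such that

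(i) $z(\bar x)=0$, $Dz(\bar x)$ has rank $m$, and $z\circ g_\xi=\Lambda z$ for all $\xi\in\Xi$, and

(ii) every $f\in\mathcal O$ that vanishes on $R(\bar x)$ vanishes on $\{z=0\}$ near $\bar x$.

Condition (i) says that $z(X_t)=\Lambda^tz(X_0)$ is deterministic. Condition (ii) says that the states reachable from $\bar x$ obey no further analytic constraint. By Lemma 3.1, the case $m=0$ means exactly that $\bar x$ is a test state.

Assume (i)–(ii) until the end of Section 4.2. Complete $z$ with $d-m$ real affine functions $y$, vanishing at $\bar x$, to obtain holomorphic coordinates $(y,z)$ on a small neighborhood of $\bar x$ in $U$. We identify points of this neighborhood with their coordinates. Then $g(y,0)=(\gamma(y),0)$ for some map $\gamma$. Since $A$ is block triangular in these coordinates, both $\Lambda$ and $D\gamma(0)$ are invertible with spectral radius less than one.

Let $B_s$ be the open ball of radius $s$ around $0\in\mathbb C^{d-m}$. After a real linear change of $y$, including a magnification, we can choose $0<b_0<b_1<1$ and $\rho>0$ such that the following hold with $B=B_1$ and $B'=B_{b_1}$:

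- The chart contains the closure of $\mathcal N:=B\times\{|z|<\rho\}$.
- The map $\gamma$ is nonsingular on $B$, $\gamma(\overline B)\subset B'$, and $\gamma^j\to0$ uniformly on $\overline B$.
- We have $\gamma(B_s)\supset B_{b_0s}$ for $0<s\le1$.

We write $\gamma_{w,\zeta}(y)$ for the $y$-coordinate of $g_w(y,\zeta)$, whenever this point is defined and lies in $\mathcal N$.

### 4.2. A Sampling Inequality

Suppose for now that $m<d$. Let $\mathcal P$ be the set of psh functions $u\le0$ on $B$ with $\max_{\overline{B'}}u\ge-1$. By (F2), $\mathcal P$ is compact in $L^1_{\rm loc}$. The key step is to show that a bounded number of shocks can halve the bound on the growth of $u$ from $B'$ to $B$.

**Lemma 4.1.** *There are $n_1\in\mathbb N$, $C_1,p>0$ and $\rho_1\in(0,\rho)$ with the following property. For each $u\in\mathcal P$ there are $1\le n\le n_1$ and an open set $W\subset\Xi^n$ with $\varphi^{\otimes n}(W)\ge p$ such that, for all $w\in W$ and $|\zeta|\le\rho_1$, the map $g_w$ sends $B\times\{\zeta\}$ into $\mathcal N$ and*
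$$\sup_{B'}u\circ\gamma_{w,\zeta}\ge-C_1,\qquad \sup_Bu\circ\gamma_{w,\zeta}-\sup_{B'}u\circ\gamma_{w,\zeta}\le\tfrac12 .$$

*Proof.* **Step 1: a reachable point with small Lelong number.** Let $Y=\{y\in B:(y,0)\in R(\bar x)\}$. We claim that a holomorphic function $H$ on $B$ that vanishes on $Y$ is zero. Choose $n$ with $g^n(\mathsf X)\subset\mathcal N$. Since $z=0$ on $R(\bar x)$, the function $H\circ y\circ g^n\in\mathcal O$ vanishes on $R(\bar x)$. By (ii), $H\circ\gamma^n$ vanishes on a real neighborhood of $0$. As $\gamma$ is nonsingular, $H=0$.

Fix $u\in\mathcal P$ and put $\theta=1/(4\log(1/b_0))$. By the claim and (F3), some $y_0\in Y$ has $\nu(u,y_0)<\theta$. Choose a word $v$ with $g_v(\bar x)=(y_0,0)$. The derivative $Dg_v(\bar x)$ is invertible by (A2) and block triangular by (i). Hence $\gamma_{v,0}$ maps a neighborhood of $0$ biholomorphically onto a neighborhood of $y_0$.

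**Step 2: a word that reduces growth.** For large $j$, the map $\psi_j=\gamma_{v,0}\circ\gamma^j$ is nonsingular on $B$ and sends $\overline B$ into $B$. Its image contains the ball of radius $cb_0^j$ around $y_0$. Put $s_j=\max_{\overline B}u\circ\psi_j$. By the definition of the Lelong number, for large $j$,
$$s_j\ge\theta\log(cb_0^j)=-j/4+\theta\log c .$$
Therefore $s_j-s_{j+1}<1/2$ for infinitely many $j$. Fix a large $j$ with this property, put $\psi=\psi_j$, and choose $s$ with $s_j<s<s_{j+1}+1/2$. Since $\gamma(\overline B)\subset B'$, there is a $y_1\in B'$ with
$$u(\psi(y_1))=s_{j+1}>s-\tfrac12 .$$
Note that $\psi=\gamma_{w^\circ,0}$, where $w^\circ$ consists of $j$ copies of $\xi_0$ followed by $v$.

**Step 3: uniformity.** By upper semicontinuity, $\psi(\overline B)$ has a compact neighborhood $S\subset B$ with $\max_Su<s$. By Cauchy's estimates and the inverse function theorem, there is a ball $\Delta$ centered at $\psi(y_1)$ such that
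$$\Delta\subset\psi'(B')\quad\text{and}\quad\psi'(B)\subset S \tag{5}$$
for every holomorphic $\psi'$ that is uniformly close enough to $\psi$ on $B$.

By joint continuity, for $w$ in an open neighborhood $W$ of $w^\circ$ and all small $\zeta$, the map $g_w$ sends $B\times\{\zeta\}$ into $\mathcal N$ and (5) holds with $\psi'=\gamma_{w,\zeta}$. The set $W$ has positive probability.

Consider all $u'\in\mathcal P$ such that $\max_Su'<s$ and the mean of $u'$ over $\Delta$ exceeds $s-1/2$. This set is open in $\mathcal P$ by (F2), and it contains $u$ by the submean inequality. By (5), each such $u'$ satisfies
$$s-\tfrac12<\sup_{B'}u'\circ\gamma_{w,\zeta}\le\sup_Bu'\circ\gamma_{w,\zeta}<s$$
for the same $w$ and $\zeta$. Finitely many of these open sets cover $\mathcal P$, which gives uniform constants. ∎

Iterating the lemma shows that a function cannot be small at the random point $X_t$ unless it is small on a whole slice of the chart. We now allow $m=d$, in which case $B$ and $B'$ are a single point.

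**Proposition 4.2.** *There is a constant $C_2$ such that, for all $x\in\mathsf X$, $N\ge2$, $t\ge C_2\log N$, and holomorphic $f$ with $\|f\|_U\le1$,*
$$\mathbb E_x|f(X_t)|^2\le e^{-C_2N}\quad\Longrightarrow\quad \sup_{y\in B'}|f(y,\Lambda^tz(x))|\le e^{-N}.$$

*Proof.* Put $\mathcal N'=B'\times\{|z|<\rho\}$. A sufficiently long word whose letters are all close to $\xi_0$ maps $\mathsf X$ into $\mathcal N'$. Hence there are $t_0$ and $p_0>0$ such that $\mathbb P_x\{X_t\in\mathcal N'\}\ge p_0$ for all $x$ and all $t\ge t_0$. This proves the result when $m=d$.

Let $m<d$. Enlarge $t_0$ so that $|\Lambda^tz(x)|\le\rho_1$ for all $x$ and all $t\ge t_0$. For a nonzero bounded holomorphic function $H$ on $B$, put
$$I(H)=\log\frac{\|H\|_B}{\|H\|_{B'}},\qquad S_t(H)=\mathbb E_x\big[\mathbf 1\{X_t\in\mathcal N\}\,|H(y(X_t))|^2\big].$$
By Montel's theorem and the maximum principle, there is an $N_0\in(0,1)$ such that $I(H)\le N_0$ implies $|H|\ge\|H\|_B/2$ on $B'$. With $N_j=2^jN_0$, we claim that
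$$I(H)\le N_j\ \text{ and }\ t\ge t_0+jn_1\quad\Longrightarrow\quad S_t(H)\ge\frac{p_0}{4}\,p^j\,e^{-4C_1N_j}\,\|H\|_B^2. \tag{6}$$

The case $j=0$ follows from the choices of $N_0$ and $p_0$. For $j\ge1$, apply Lemma 4.1 to $u=N_j^{-1}\log(|H|/\|H\|_B)\in\mathcal P$, obtaining $n$ and $W$. Let $\zeta=\Lambda^{t-n}z(x)$, which is the value of $z(X_{t-n})$ on every path. For $w\in W$, the function $H_w=H\circ\gamma_{w,\zeta}$ satisfies
$$I(H_w)\le N_{j-1},\qquad \|H_w\|_B\ge e^{-C_1N_j}\|H\|_B .$$
The last $n$ shocks are independent of $X_{t-n}$, so the induction hypothesis gives
$$S_t(H)\ge\int_WS_{t-n}(H_w)\,\varphi^{\otimes n}(dw)\ge\frac{p_0}{4}\,p^j\,e^{-4C_1N_{j-1}-2C_1N_j}\,\|H\|_B^2 .$$
Since $N_{j-1}=N_j/2$, this proves (6).

Now let $H=f(\cdot,\Lambda^tz(x))$ and suppose that $\|H\|_{B'}>e^{-N}$. Then $I(H)\le N$. The least $j$ with $N_j\ge N$ satisfies $N_j<2N$ and $j\le C\log N$. If $C_2$ is large enough, (6) applies and gives $\mathbb E_x|f(X_t)|^2\ge S_t(H)>e^{-C_2N}$. ∎

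### 4.3. Power Bounds

Our second main result shows that a qualitative property of one state implies a quantitative bound at all states.

**Theorem 4.3.** *The following statements are equivalent.*

(a) *The steady state $\bar x$ is a test state.*

(b) *Every state is a test state.*

(c) *For each admissible pair $(U,M)$ there are $C,\alpha>0$ such that*
$$\|h_\sigma\|\le C\,h_\sigma(x)^\alpha\qquad\text{for all }x\in\mathsf X\text{ and }\sigma\in\Sigma(U,M).$$

*The exponent $\alpha$ can be chosen independently of $M$.*

*Proof.* Clearly (c) implies (b) and (b) implies (a). Assume (a), so that Proposition 4.2 applies with $m=0$. Let $\sigma\in\Sigma(U,M)$ satisfy $h_\sigma(x)\le\varepsilon$, and let $f$ be a component of $(\sigma-\sigma^*)/(2M)$. Put
$$N=\frac{\log(1/\varepsilon)}{2C_2},\qquad t=\lceil C_2\log N\rceil .$$
For $\varepsilon$ below a threshold that does not depend on $x$ or $\sigma$, we have $N\ge2$, and Lemma 2.1(b) gives
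$$\mathbb E_x|f(X_t)|^2\le C^{t+1}\varepsilon\le\varepsilon^{1/2}=e^{-C_2N}.$$
Hence $\|f\|_{B'}\le e^{-N}$. By (F1) and Lemma 2.1(a),
$$\|h_\sigma\|\le Ce^{-2\tau N}=C\varepsilon^{\tau/C_2}.$$
Losses are uniformly bounded, so larger values of $\varepsilon$ are covered by increasing $C$. ∎

The exponent cannot equal one if some $R(x)$ fails to be dense. To see this, take $x^\circ\in\mathsf X$ at distance $2s>0$ from $R(x)$, and apply (2) to
$$f_n(u)=\exp\Big(-n\Big[K+\sum_i(u_i-x_i^\circ)^2\Big]\Big),\qquad K=\sup_{u\in U}|u-x^\circ|^2 .$$
The resulting policy $\sigma$ has $\|h_\sigma\|\ge ce^{-2Kn}$. For large $n$, (4) shows that its path stays within distance $s$ of $R(x)$ up to time $cn$. Then (3) gives $h_\sigma(x)\le Ce^{-2Kn}(e^{-2ns^2}+\beta^{cn})$, so $h_\sigma(x)/\|h_\sigma\|\to0$.

### 4.4. Sharp Rates with Shock-Free Modes

Now let $m\ge1$, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\Lambda$. For $k\in\mathbb Z^m$, write $\lambda^k=\prod_i\lambda_i^{k_i}$ and $|k|=\sum_i|k_i|$. The eigenvalues are *multiplicatively independent* if $\lambda^k\ne1$ for all $k\neq0$. We use the quantitative version
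$$|\lambda^k-1|\ge e^{-C|k|}\qquad\text{for all }k\in\mathbb Z^m\setminus\{0\}. \tag{7}$$
This is automatic when $m=1$. It holds for almost every matrix, by the Borel–Cantelli lemma, and for multiplicatively independent algebraic eigenvalues, by Liouville's inequality. It also implies that the eigenvalues are distinct.

The next lemma recovers a function from its values along one orbit. The proof uses an annihilating polynomial, as in Prony's method.

**Lemma 4.4.** *Assume (7), and fix $\chi\in\mathbb C^m$ with $0<|\chi_i|\le1/2$ for all $i$. There is a constant $C_3$ such that the following holds for all $n\in\mathbb N$. If $f$ is holomorphic and bounded by one on the unit polydisc, and*
$$|f(\lambda_1^t\chi_1,\dots,\lambda_m^t\chi_m)|\le e^{-C_3n^{m+1}}\qquad\text{for }n\le t\le C_3n^m,$$
*then $|f(\zeta)|\le C_3e^{-n}$ whenever $|\zeta_i|\le|\chi_i|/2$ for all $i$.*

*Proof.* Write $f(\zeta)=\sum_jc_j\zeta^j$, where $|c_j|\le1$. The values along the orbit are $f_t=\sum_jc_j\chi^j(\lambda^j)^t$. Fix $k\in\mathbb Z_+^m$ with $|k|\le n$, and let
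$$J=\{j\in\mathbb Z_+^m\setminus\{k\}:|\lambda^j|\ge|\lambda^k|/2\}.$$
Each $j\in J$ has $|j|\le Cn$, so $\#J\le Cn^m$.

At most $Cn^{m-1}$ elements of $J$ satisfy $|\lambda^j|\le2|\lambda^k|$, because fixing $j_2,\dots,j_m$ leaves boundedly many choices of $j_1$. For these elements, (7) gives $|1-\lambda^{k-j}|\ge e^{-Cn}$. For the others, $|1-\lambda^{k-j}|\ge1/2$. Thus
$$\Pi:=\prod_{j\in J}|1-\lambda^{k-j}|^{-1}\le e^{Cn^m}.$$
Choose an integer $T$ with $n\le T\le Cn^m$ and $2^{\#J-T}\Pi\le e^{-n}$, and put
$$Q(s)=\Big(\frac{s}{\lambda^k}\Big)^T\prod_{j\in J}\frac{1-s/\lambda^j}{1-\lambda^{k-j}}=\sum_{t=T}^{T+\#J}q_ts^t .$$
Then $Q(\lambda^k)=1$ and $Q(\lambda^j)=0$ for $j\in J$. Every other $j$ has $|\lambda^j|<|\lambda^k|/2$, so $|Q(\lambda^j)|\le2^{\#J-T}\Pi\le e^{-n}$. Moreover,
$$\sum_t|q_t|\le|\lambda^k|^{-T}\,\Pi\prod_{j\in J}(1+|\lambda^j|^{-1})\le e^{Cn^{m+1}}.$$
Since $\sum_tq_tf_t=\sum_jc_j\chi^jQ(\lambda^j)$, a large enough $C_3$ gives
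$$|c_k\chi^k|\le(1+2^m)e^{-n}\qquad\text{for all }|k|\le n.$$
For $\zeta$ as in the statement, we conclude that
$$|f(\zeta)|\le(1+2^m)e^{-n}\sum_{|k|\le n}2^{-|k|}+\sum_{|k|>n}4^{-|k|}\le Ce^{-n}.\qquad∎$$

**Theorem 4.5.** *Suppose that the model has $m\ge1$ shock-free modes and that (7) holds. Let $(U,M)$ be admissible, with $z$ bounded and holomorphic on $U$. If every coordinate of $z(x)$ in an eigenbasis of $\Lambda$ is nonzero, then there are $c,C>0$ such that, for all small $\varepsilon>0$,*
$$\exp\Big(-C\big(\log\tfrac1\varepsilon\big)^{\frac1{m+1}}\Big)\le\omega_x(\varepsilon)\le\exp\Big(-c\big(\log\tfrac1\varepsilon\big)^{\frac1{m+1}}\Big).$$
*The lower bound holds for every $x$ and does not require (7).*

*Proof.* For the upper bound, use eigencoordinates $\zeta$ for $z$, scaled so that the unit polydisc lies in $\{|z|<\rho\}$. Choose $t_1$ such that the coordinates $\chi_i$ of $\Lambda^{t_1}z(x)$ satisfy $0<|\chi_i|\le1/2$. Let $\sigma\in\Sigma(U,M)$ satisfy $h_\sigma(x)\le e^{-C_4n^{m+1}}$, and let $f$ be a component of $(\sigma-\sigma^*)/(2M)$.

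Put $N=C_3n^{m+1}$. If $C_4$ is large enough, Lemma 2.1(b) gives
$$\mathbb E_x|f(X_{t_1+t})|^2\le e^{-C_2N}\qquad\text{for }n\le t\le C_3n^m.$$
For large $n$ we also have $n\ge C_2\log N$. By Proposition 4.2, $f(y,\cdot)$ satisfies the hypothesis of Lemma 4.4 for every $y\in B'$. Hence $|f|\le C_3e^{-n}$ on a fixed open subset of $U$. By (F1) and Lemma 2.1(a), $\|h_\sigma\|\le Ce^{-2\tau n}$. Taking the largest $n$ with $\varepsilon\le e^{-C_4n^{m+1}}$ proves the upper bound.

For the lower bound, return to real coordinates and scale $z$ so that $\|z\|_U\le1$. The real polynomials on $\mathbb R^m$ of degree at most $n$ in each variable form a space of dimension $(n+1)^m$. Hence some nonzero polynomial $P_0$ in this space vanishes at $\Lambda^tz(x)$ for all $0\le t<n^m$. Normalize $P_0$ so that the absolute values of its coefficients sum to one, and put $P(z)=z_1^nP_0(z)$. Then $f=P\circ z$ satisfies $\|f\|_U\le1$ and, for large $n$,
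$$\|f\|_{R(x)}\le\sup_{t\ge n^m}|\Lambda^tz(x)|^n\le e^{-cn^{m+1}}.$$

By (i), $z(\mathsf X)$ contains a cube around the origin. Lagrange interpolation at $2n+1$ equally spaced nodes in each variable bounds the sum of the absolute coefficients of $P$ by $e^{Cn}$ times its supremum on this cube. Thus $\|f\|\ge e^{-Cn}$.

By (2) and Lemma 2.1, the policy $\sigma=\sigma^*+\eta f\mathbf e$ lies in $\Sigma(U,M)$ and satisfies
$$h_\sigma(x)\le Ce^{-cn^{m+1}},\qquad\|h_\sigma\|\ge ce^{-Cn}.$$
Taking the least $n$ for which the first bound is at most $\varepsilon$ completes the proof. ∎

## 5. Applications

We first turn the hypotheses into a rank condition for linear dynamics. We then give one family of models that displays each type of behavior, and finally consider nonlinear models.

### 5.1. Linear Dynamics

Suppose that $\Xi\subset\mathbb R^d$ and $g_\xi(x)=Ax+\xi$, as in linear-quadratic models. Competing policies may still be nonlinear. Let
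$$V=\operatorname{span}\{A^t(\xi-\xi_0):t\ge0,\ \xi\in\Xi\}.$$

**Proposition 5.1.** *The model has $m=d-\dim V$ shock-free modes, with $\Lambda$ the map induced by $A$ on $\mathbb R^d/V$. In particular, the statements in Theorem 4.3 hold if and only if $V=\mathbb R^d$.*

*Proof.* Translate so that $\bar x=0$ and $\xi_0=0$, and let $z$ be the quotient map onto $\mathbb R^d/V$. Then (i) holds and $R(0)\subset V$.

Suppose that (ii) fails. Applied to $A$ on the complexification of $V$, Lemma 3.2 gives a nonzero $f$ that vanishes on $R(0)$ near $0$ and satisfies $f\circ A=\mu f$ with $\mu\ne0$. Each homogeneous term of $f$ satisfies the same equation. Since $A$ is a contraction in a suitable norm, the terms of high degree vanish. Thus $f$ is a polynomial, and the equation $f=\mu^{-n}f\circ A^n$ shows that it vanishes on all of $R(0)$.

Let $E$ be the space of polynomials on $V$ of degree at most $\deg f$ that vanish on $R(0)$. Composition with $g_\xi$ maps $E$ injectively into itself, and hence onto itself. Therefore $E$ is invariant under the group generated by the maps $g_\xi$. This group contains $g^t\circ g_\xi\circ g^{-t-1}$, which is translation by $A^t\xi$. All members of $E$ vanish at $0$, so $f$ vanishes on the additive group generated by these vectors. That group contains a lattice spanning $V$, so $f=0$, a contradiction.

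The last claim follows because $R(0)\subset V$ is not a uniqueness set when $V\ne\mathbb R^d$. ∎

### 5.2. Adjustment Costs with a Common Shock

A firm manages $d$ stocks, and $x_i$ is the deviation of stock $i$ from its target. The firm chooses new levels $a$, after which one fair coin flip moves all stocks up or down by one unit. Thus $F(x,a,\xi)=a+\xi$ with $\xi=\pm(1,\dots,1)$. Given $\lambda_1,\dots,\lambda_d\in(0,1)$, let
$$r(x,a)=-\sum_i\big[q_ix_i^2+(a_i-x_i)^2\big],\qquad q_i=\frac{(1-\lambda_i)(1-\beta\lambda_i)}{\beta\lambda_i}.$$
Take $\mathsf X=[-L,L]^d$ and $\Gamma(x)=[1-L,L-1]^d$, where $L>\max_i(1-\lambda_i)^{-1}$. Substitution in the Bellman equation gives
$$v^*(x)=\text{constant}-\sum_i\frac{1-\lambda_i}{\beta\lambda_i}x_i^2,\qquad\sigma_i^*(x)=\lambda_ix_i,\qquad\ell(x,a)=\sum_i\frac{(a_i-\lambda_ix_i)^2}{\lambda_i}.$$
Hence (A1)–(A3) hold.

Each $R(x)$ is countable. For every $n$, its limit points lie in $2^n$ sets of diameter at most $C\lambda_{\max}^n$. Its closure therefore has Hausdorff dimension at most $\log2/\log(1/\lambda_{\max})$, which can be arbitrarily small for any $d$.

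By the Vandermonde determinant, $\dim V$ is the number of distinct values among the $\lambda_i$. We obtain the following cases.

(a) If the $\lambda_i$ are distinct, then the power bound (1) holds.

(b) If $\lambda_1=\lambda_2$ is the only coincidence, then $m=1$ and $z=x_1-x_2$. From any state with $x_1\ne x_2$, we have $\omega_x(\varepsilon)=\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$. More generally, if $m$ values each occur twice, the others occur once, and the repeated values satisfy (7), then the exponent is $1/(m+1)$.

(c) If $\lambda_1=\lambda_2=\lambda_3$, then $(x_1-x_2)/(x_1-x_3)$ is conserved and no finite test set exists.

The arithmetic of the eigenvalues matters. For $\lambda=(\frac12,\frac12,\frac13,\frac13)$, almost every state is a test state. For $\lambda=(\frac12,\frac12,\frac14,\frac14)$, the quantity $(x_1-x_2)^2/(x_3-x_4)$ is conserved, so there is no finite test set.

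### 5.3. Nonlinear Dynamics

Return to the general model, and suppose that the eigenvalues of $A$ are multiplicatively independent. They are then nonresonant, so Poincaré's linearization theorem gives a real analytic $z$ near $\bar x$ with $z(\bar x)=0$, $Dz(\bar x)=I$ and $z\circ g=Az$. The formula $z=A^{-n}z\circ g^n$ extends $z$ to $\mathsf X$. Let $\zeta_1,\dots,\zeta_d$ be its coordinates in an eigenbasis of $A$, and consider the null set
$$\mathsf D=\{x\in\mathsf X:\zeta_1(x)\cdots\zeta_d(x)=0\}.$$

**Proposition 5.2.** *Every state outside $\mathsf D$ is a test state. If $g_\xi(\bar x)\notin\mathsf D$ for at least one shock value $\xi$, then the statements in Theorem 4.3 hold.*

*Proof.* Suppose that $x$ is not a test state. By Lemmas 3.1 and 3.2, an eigenfunction of $f\mapsto f\circ g$ vanishes on $R(x)$ near $\bar x$. Distinct monomials in $\zeta$ have distinct eigenvalues, so this eigenfunction is a multiple of a monomial. Hence $R(x)$ lies in $\mathsf D$ near $\bar x$. Orbits of $g$ that start outside $\mathsf D$ stay outside $\mathsf D$ and converge to $\bar x$, so $R(x)\subset\mathsf D$. Both claims follow. ∎

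Thus, for such models, one additional shock value in general position yields a power bound. If instead $\Xi$ is a single point, the map $z$ gives $m=d$ shock-free modes. Under (7), Theorem 4.5 then applies with exponent $1/(d+1)$.

We close by showing that analyticity of $\sigma^*$ is not peculiar to models with closed-form solutions. The next result does not use (A1)–(A3). It applies the implicit function theorem on a sequence space, following the approach of Araujo and Scheinkman (1977). Conditions for finite smoothness of the kind assumed here are studied by Santos (1991).

**Proposition 5.3.** *Let $\Xi$ be finite, and let $r$ and each $F(\cdot,\cdot,\xi)$ be real analytic. Suppose that, on the interior of $\mathsf X$, $v^*$ is $C^2$ and $\sigma^*$ is a $C^1$ optimal policy with graph in the interior of $\mathsf G$ and $\ell_{aa}(x,\sigma^*(x))$ nonsingular. Suppose also that each $g_\xi$ maps $\mathsf X$ into a compact subset of its interior, with $\|Dg_\xi\|\le b<1$. Then $\sigma^*$ is real analytic on the interior of $\mathsf X$.*

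*Proof.* Consider bounded families $(x_w,a_w,p_w)$ indexed by words, and the system
$$x_\varnothing=x,\qquad x_{w\xi}=F(x_w,a_w,\xi),$$
$$r_a+\beta\sum_\xi\varphi(\xi)F_a^\top p_{w\xi}=0,\qquad p_w=r_x+\beta\sum_\xi\varphi(\xi)F_x^\top p_{w\xi},$$
with derivatives evaluated at $(x_w,a_w,\xi)$. By the first-order and envelope conditions, the optimal plan
$$x_w=g_w(x),\qquad a_w=\sigma^*(x_w),\qquad p_w=\nabla v^*(x_w)$$
is a solution. This plan stays in a compact set, so the system is analytic on a neighborhood of it in $\ell^\infty$. Since the maps $g_\xi$ are contractions, the plan depends continuously on $x$ in $\ell^\infty$.

Linearize at the plan, using dots for increments, and substitute
$$\tilde p_w=\dot p_w-\nabla^2v^*(x_w)\dot x_w,\qquad\tilde a_w=\dot a_w-D\sigma^*(x_w)\dot x_w .$$
Use the state equation to eliminate $\dot x_{w\xi}$ from the last two equations. Then subtract $(D\sigma^*)^\top$ times the first-order condition from the envelope condition. Because $\ell$ and its gradient vanish on the graph of $\sigma^*$, these bounded invertible operations reduce the linearized operator to the components
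$$\tilde p_w-\beta\sum_\xi\varphi(\xi)Dg_\xi^\top\tilde p_{w\xi},\qquad-\ell_{aa}\tilde a_w+\beta\sum_\xi\varphi(\xi)F_a^\top\tilde p_{w\xi},$$
$$\dot x_\varnothing,\qquad \dot x_{w\xi}-Dg_\xi\dot x_w-F_a\tilde a_w .$$
This operator is triangular in $(\tilde p,\tilde a,\dot x)$. Its diagonal blocks are invertible, since $b<1$ and $\ell_{aa}^{-1}$ is bounded along the plan. By the analytic implicit function theorem, the locally unique solution is analytic in $x$. By continuity it is the optimal plan, so $a_\varnothing=\sigma^*(x)$ is analytic. ∎

## 6. Extensions and Future Work

The exponent in Theorem 4.3 comes from a compactness argument, and we have no explicit lower bound for it. Such a bound would be useful even for linear dynamics. Theorem 4.5 covers analytic constraints that arise from shock-free modes. Other constraints can arise, for example under multiplicative noise. Theorem 3.4 still applies to those models, but their rates remain open.

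Our assumptions also exclude optimal policies with kinks, such as those produced by a binding borrowing constraint. It seems plausible that optimality then spreads within each analytic regime that is visited richly enough, but we have not proved this. Finally, our bounds concern policies that achieve a small loss at one state. Whether a given algorithm finds such a policy is a separate question.
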